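# The Cost of Adapting Exact Penalty Parameters in Stochastic Equality-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how far adaptive exact penalization can be pushed in nonconvex equality-constrained optimization. We keep the usual boundedness and smoothness assumptions but impose no constraint qualification. Instead, the constraints form $k$ blocks, and for some unknown vector of $k$ weights in a known box, the penalty function has slope at least $\epsilon$ at every infeasible point. We propose a penalty method whose weights perform a random walk. For $k\le2$, under bounded variance and mean-square smoothness, it finds a stochastic $\epsilon$-KKT point with $\tilde{\mathcal O}(\epsilon^{-3})$ stochastic gradients and $\tilde{\mathcal O}(\epsilon^{-5})$ stochastic constraint values. These are the exponents that Cui, Shi, Wang and Xiao obtain under strong LICQ. For $k\ge3$ no algorithm attains them, because $\Omega(\epsilon^{-2-k/2})$ stochastic gradients are necessary. With exact information the complexity is $\Theta(\epsilon^{-k})$ for each fixed $k\ge3$, and the random walk is optimal. Finally, suppose only that some convex penalty with a known Lipschitz bound is exact in this sense. Then $\Theta(\epsilon^{-2})$ exact evaluations are needed for one constraint, and the exponent lies between $2m$ and $2m+2$ for $m$ constraints.

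## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}\ f(x):=\mathbb E_\xi[F(x;\xi)]\qquad\text{s.t.}\quad c(x):=\mathbb E_\xi[C(x;\xi)]=0,\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth and may be nonconvex. We split $c$ into blocks $c^1,\dots,c^k$ and consider

$$\Phi_w(x):=f(x)+P_w(c(x)),\qquad P_w(c):=\sum_{i=1}^kw_i\|c^i\|.\tag{1.2}$$

One block gives the $\ell_2$ penalty $f+\rho\|c\|$, and $m$ blocks give the weighted $\ell_1$ penalty used by Powell [15].

The classical theory of exact penalties [12] concerns sufficiently large parameters, and adaptive methods look for one by increasing $\rho$. This is the approach of steering rules [3], of their complexity analysis [4], and of their stochastic version [16]. Cui, Shi, Wang and Xiao [5] give such a method for (1.1), in which every update multiplies $\rho$ by at least a fixed factor. Under strong LICQ at the outer iterates, they prove that the final penalty is exact: the approximate stationary point they compute is an approximate KKT point. Their method uses $\mathcal O(\epsilon^{-3})$ objective gradients, $\mathcal O(\epsilon^{-3})$ constraint gradients and $\mathcal O(\epsilon^{-5})$ constraint values, or $\mathcal O(\epsilon^{-2})$ evaluations with exact information. They later reduced the number of constraint values to $\mathcal O(\epsilon^{-3})$, under strong LICQ and Lipschitz Hessians [6]. Goyens and Grapiglia [11] analyze quadratic penalties under a PL condition on the constraints.

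Such regularity conditions make large parameters safe. At an infeasible point with $\|\nabla c(x)c(x)\|\ge\nu\|c(x)\|$, the slope of $f+\rho\|c\|$ is at least $\rho\nu-\|\nabla f(x)\|$. Without regularity, exactness for stationary points is not monotone in $\rho$. Take $f(x)=\sqrt{1+x^2}$ and $c(x)=x/(1+x^2)$. The penalty function is even, and its derivative at $x>0$ is

$$\frac{x}{\sqrt{1+x^2}}+\rho\,\frac{1-x^2}{(1+x^2)^2}.$$

For $\rho=1$ this is at least $3/8$, so no infeasible point is stationary. For every $\rho\ge7$ it is negative at $\sqrt3$ and positive at infinity, so an infeasible local minimizer appears.

This suggests a stronger goal for an adaptive method: *succeed whenever some fixed choice of the parameters is exact, at the cost one would pay knowing that choice.* We know of no earlier upper or lower bound for this task beyond grid search.

### 1.1 Contributions

We show that the complexity exponents of [5] survive under this requirement if and only if there are at most two weights. The statements below assume Assumption 1.1 and an $\epsilon$-exact penalty in the sense of Definition 1.2.

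- **Upper bounds.** We let the weights perform a random walk in a known box. Since $\Phi_w$ is affine in $w$, an unbiased change of $w$ loses no progress in expectation. The overhead for unknown weights is $\mathcal O(1)$ for $k=1$, $\mathcal O(\log(1/\epsilon))$ for $k=2$, and $\mathcal O(\epsilon^{2-k})$ for $k\ge3$. Solving a separate subproblem at each grid point has overhead $\epsilon^{-k}$.

- **Lower bounds.** The lower bounds in Table 1 hold for all randomized algorithms, even with deterministic constraints that satisfy LICQ at every feasible point. We also show that rules which only increase the weights can fail for $k\ge2$, and geometric rules for $k=1$, when the subproblems are solved to local optimality.

- **Penalties of unknown shape.** With exact information, a method can compete with all convex penalties of a given Lipschitz constant at cost $\mathcal O(\epsilon^{-2})$ if and only if $m=1$. The cost is polynomial in $1/\epsilon$ for every fixed $m$.

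| Oracle | Bound | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|---|
| Exact | $\mathcal O$ | $\epsilon^{-2}$ | $\epsilon^{-2}\log(1/\epsilon)$ | $\epsilon^{-k}$ |
| | $\Omega$ | | $\epsilon^{-2}$ | $\epsilon^{-k}$ |
| Assumptions 1.2 and 1.3, as in [5] | $\tilde{\mathcal O}$ | $\epsilon^{-3}$ | $\epsilon^{-3}$ | $\epsilon^{-k-1}$ |
| | $\Omega$ | | $\epsilon^{-3}$ | $\epsilon^{-\max\{2+k/2,\,k\}}$ |
| Assumption 1.2 only | $\tilde{\mathcal O}$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ | $\epsilon^{-k-2}$ |
| | $\Omega$ | | $\epsilon^{-4}$ | $\epsilon^{-k-2}$ |

Table 1: Objective gradient complexity when an unknown $w^*\in[1,\bar\rho]^k$ is $\epsilon$-exact. The exponents for $k=1$ are those of unconstrained optimization [1].

### 1.2 Notation and preliminaries

We write $\nabla c(x)\in\mathbb R^{n\times m}$ for the transposed Jacobian. Vector norms are Euclidean. Matrices carry the spectral norm, except in Assumptions 1.2 and 1.3, where they carry the Frobenius norm. Unless a dependence is displayed, constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ may depend on $k$, on $\bar\rho\ge2$ and on the constants in the assumptions. In Section 5 they may also depend on $m$. The notation $\tilde{\mathcal O}$ hides powers of $\log(1/\epsilon)$.

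DEFINITION **1.1** ([5]). *A point $x$ is an $\epsilon$-KKT point if $\|c(x)\|\le\epsilon$ and $\|\nabla f(x)+\nabla c(x)\lambda\|\le\epsilon$ for some $\lambda$. A random point $x$ is a stochastic $\epsilon$-KKT point if $\mathbb E\|c(x)\|\le\epsilon$ and $\mathbb E\|\nabla f(x)+\nabla c(x)\lambda\|^2\le\epsilon^2$ for some random $\lambda$.*

For convex $P:\mathbb R^m\to\mathbb R$, let $\Phi_P=f+P\circ c$ and $\partial\Phi_P(x)=\nabla f(x)+\nabla c(x)\,\partial P(c(x))$.

DEFINITION **1.2.** *The penalty $P$ is $\delta$-exact if $\operatorname{dist}(0,\partial\Phi_P(x))\ge\delta$ whenever $c(x)\neq0$. A weight vector $w$ is $\delta$-exact if $P_w$ is.*

**Assumption 1.1.** *The initial point satisfies $f(x_0)-\inf f\le\Delta$. For all $x$ we have $\|\nabla f(x)\|\le G$, $\|c(x)\|\le M$ and $\|\nabla c(x)\|\le L_c$. The maps $\nabla f$ and $\nabla c$ are Lipschitz with positive constants $L_f$ and $L_J$.*

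**Assumption 1.2.** *At every $x$, the samples $\nabla F(x;\xi)$, $\nabla C(x;\xi)$ and $C(x;\xi)$ are unbiased and have variance at most $\sigma^2$.*

**Assumption 1.3.** *Each $Y\in\{\nabla F,\nabla C,C\}$ satisfies $\mathbb E\|Y(x;\xi)-Y(x';\xi)\|^2\le\bar L^2\|x-x'\|^2$ for all $x,x'$.*

Algorithms know these constants. An oracle call evaluates a sample function or its gradient at one point, using a fresh or a previously used sample. The sample $\xi$ itself is not observed.

**Remark 1.1.** In Sections 2 and 3 it suffices, much as in [5], that the assumptions hold on a convex set containing the unit balls around the iterates. There we also use Definition 1.2 only at points of that set with $\|c(x)\|>\epsilon/4$. So all we need is that, for some weights, approximate stationary points are approximately feasible. The lower bounds hold under the global definitions.

### 1.3 Outline

Section 2 presents the method and Section 3 analyzes it. Section 4 proves the lower bounds. Section 5 treats penalties of unknown shape, and Section 6 lists the remaining gaps.

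## 2 A random-walk penalty method

We begin with one prox-linear step. Let $P$ be convex and $\Lambda$-Lipschitz with $\Lambda\ge1$. For $\epsilon\in(0,1/2]$, set

$$L=L_f+\Lambda L_J,\qquad\eta=\frac{\epsilon}{40(L+L_c+1)}.\tag{2.1}$$

We call estimates $\hat\nabla f,\hat\nabla c,\hat c$ at $x$ *accurate* if

$$\|\hat\nabla f-\nabla f(x)\|+\Lambda\|\hat\nabla c-\nabla c(x)\|\le L\eta,\qquad\Lambda\|\hat c-c(x)\|\le L\eta^2/2.\tag{2.2}$$

With $l(s)=\hat\nabla f^\top s+P(\hat c+\hat\nabla c^\top s)$, the step and its predicted reduction are

$$d=\operatorname*{argmin}_s\{l(s)+L\|s\|^2\},\qquad\pi=l(0)-l(d)-L\|d\|^2.\tag{2.3}$$

The next lemma is a version of standard prox-linear estimates [7, 17].

LEMMA **2.1.** *Suppose that Assumption 1.1 holds and that the estimates at $x$ are accurate.*

*(a) If $\pi\ge3L\eta^2$, then $\Phi_P(x+d)\le\Phi_P(x)-\frac L4(\eta^2+\|d\|^2)$.*

*(b) If $\pi<3L\eta^2$, then $\|d\|\le2\eta$, and some $\lambda\in\partial P(\hat c+\hat\nabla c^\top d)$ satisfies $\|\nabla f(x)+\nabla c(x)\lambda\|\le5L\eta$. Moreover, some $x'$ with $\|x'-x\|\le3\eta$ satisfies $\operatorname{dist}(0,\partial\Phi_P(x'))\le18L\eta$.*

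*Proof.* Smoothness and (2.2) give

$$|\Phi_P(x+s)-f(x)-l(s)|\le\tfrac L2\|s\|^2+L\eta\|s\|+\tfrac L2\eta^2\le L\|s\|^2+L\eta^2.\tag{2.4}$$

Strong convexity in (2.3) gives $\pi\ge L\|d\|^2$.

(a) Using (2.4) at $d$ and at $0$,

$$\Phi_P(x+d)\le\Phi_P(x)-\pi+2L\eta^2\le\Phi_P(x)-\pi/3.$$

The claim follows from $L(\eta^2+\|d\|^2)\le4\pi/3$.

(b) We have $\|d\|^2\le\pi/L<3\eta^2$. Optimality in (2.3) provides a subgradient $\lambda$ with $\hat\nabla f+\hat\nabla c\,\lambda=-2Ld$. Since $\|\lambda\|\le\Lambda$, the true residual is at most $4L\eta+L\eta$.

Next, $l(s)\ge l(0)-\pi-L\|s\|^2$ for every $s$, so (2.4) gives

$$\Phi_P(x+s)\ge\Phi_P(x)-2L\|s\|^2-5L\eta^2.$$

Let $s$ minimize $\Phi_P(x+s)+3L\|s\|^2$ over the unit ball. Comparison with $s=0$ shows that $\|s\|^2\le5\eta^2$. Thus $s$ is interior and $-6Ls\in\partial\Phi_P(x+s)$. Take $x'=x+s$. □

Now let $\epsilon\le\delta\le1/2$, and suppose that some $w^*\in[1,\bar\rho]^k$ is $\delta$-exact. Set

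$$\Lambda=\bar\rho\sqrt k,\qquad R=\bar\rho-1,\qquad N=\max\{2,\lceil RL_c\sqrt k/\delta\rceil\},\qquad h=R/N.$$

The weights move on the grid $\{1,1+h,\dots,\bar\rho\}^k$, and only when descent stalls at an infeasible point.

---

**Algorithm 2.1** Random-walk penalty method

**Input:** $x_0$, $\bar\rho$, $\delta$ and $\epsilon$. Set $x=x_0$ and $w=(1,\dots,1)$, and form estimates at $x$.

**Repeat:** compute $d$ and $\pi$ from (2.3) with $P=P_w$, and perform one of the following steps.

- **Step (a):** If $\pi\ge3L\eta^2$, replace $x$ by $x+d$ and form estimates there.
- **Step (b):** Otherwise, if $\|\hat c\|\le\epsilon/2$, return $x$.
- **Step (c):** Otherwise, draw $i\in\{1,\dots,k\}$ uniformly. If $1<w_i<\bar\rho$, add $h$ or $-h$ to $w_i$ with equal probability. If $w_i\in\{1,\bar\rho\}$, move it inward by $h$.

---

Step (c) makes no oracle call.

## 3 Complexity analysis for the penalty method

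Throughout this section, Assumption 1.1 holds, $0<\epsilon\le\delta\le1/2$, and some $w^*\in[1,\bar\rho]^k$ is $\delta$-exact. Let $w^\circ$ be a grid point nearest to $w^*$, and define

$$A_1(\delta)=1,\qquad A_2(\delta)=\log(1/\delta),\qquad A_k(\delta)=\delta^{2-k}\quad(k\ge3).$$

LEMMA **3.1.** *If the current estimates are accurate, then a point returned in Step (b) is an $\epsilon$-KKT point, and Step (c) cannot occur at $w=w^\circ$.*

*Proof.* By (2.1) and (2.2),

$$18L\eta<\epsilon/2,\qquad3L_c\eta+\|\hat c-c(x)\|\le\epsilon/4.\tag{3.1}$$

The first claim follows from Lemma 2.1(b).

The elements of $\partial\Phi_w$ have the form $\nabla f+\sum_iw_i\nabla c^iu_i$, where $u_i$ is a subgradient of the norm at $c^i$. Replacing $w^\circ$ by $w^*$ changes such a vector by at most $L_c\|w^\circ-w^*\|\le L_ch\sqrt k/2\le\delta/2$. Suppose that $\pi<3L\eta^2$ at $w^\circ$. The point $x'$ of Lemma 2.1(b) then has $\operatorname{dist}(0,\partial\Phi_{w^*}(x'))<\delta$, so exactness gives $\|c(x')\|\le\epsilon/4$. By (3.1), $\|\hat c\|\le\epsilon/2$, and Step (b) applies. □

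We use the following fact [13, Chapter 10]. For simple random walk on the torus $\mathbb Z_{2N}^k$, the expected time to hit any given vertex from any starting vertex is $\mathcal O(N^2)$ for $k=1$, $\mathcal O(N^2\log N)$ for $k=2$, and $\mathcal O(N^k)$ for $k\ge3$.

Define the *work* of Step (a) as $1+\|d\|^2/\eta^2$, and that of Step (c) as $1$.

LEMMA **3.2.** *The expected total work done before the algorithm returns or first forms inaccurate estimates is $\mathcal O(A_k(\delta)\epsilon^{-2})$.*

*Proof.* In this part of the run, let $U$ be the number of Steps (c) and let $W$ be the total work of Steps (a).

The successive grid positions of $w$ are the image of simple random walk on $\mathbb Z_{2N}^k$ under the coordinatewise folding $j\mapsto\min\{j,2N-j\}$. By Lemma 3.1, $U$ is at most the time this walk takes to hit $w^\circ$. Hence

$$\mathbb EU=\mathcal O(N^2A_k(\delta)).\tag{3.2}$$

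Let $\bar w$ be the center of the box, and consider the nonnegative function

$$\Psi(x,w)=\Phi_w(x)-\inf f+\frac MR\|w-\bar w\|^2.$$

Its initial value is at most $\Psi_0:=\Delta+\Lambda M+kMR/4$.

Consider a Step (c), and condition on the past and on $i$. If $w_i$ is interior, then $\Phi_w(x)$ changes by $\pm h\|c^i(x)\|$, which has mean zero, and $\|w-\bar w\|^2$ has mean change $h^2$. If $w_i$ is an endpoint, then $\Phi_w(x)$ increases by at most $hM$, and $\|w-\bar w\|^2$ changes by $h^2-hR$. In both cases the conditional mean change of $\Psi$ is at most $Mh^2/R=MR/N^2$.

By Lemma 2.1(a), each Step (a) decreases $\Psi$ by at least $L\eta^2/4$ times its work. Sum these bounds over a fixed number of iterations of the stopped process, and let that number tend to infinity. Monotone convergence gives

$$\frac{L\eta^2}4\,\mathbb EW\le\Psi_0+\frac{MR}{N^2}\,\mathbb EU=\mathcal O(A_k(\delta)).$$

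Together with (3.2) and $N=\mathcal O(1/\epsilon)$, this proves the lemma. □

Exact information is always accurate, so Lemmas 3.1 and 3.2 give the first theorem.

THEOREM **3.1.** *Suppose that Assumption 1.1 holds, $0<\epsilon\le\delta\le1/2$, and some $w^*\in[1,\bar\rho]^k$ is $\delta$-exact. With exact information, Algorithm 2.1 returns an $\epsilon$-KKT point almost surely. The expected number of evaluations of $\nabla f$, $\nabla c$ and $c$ is $\mathcal O(A_k(\delta)\epsilon^{-2})$.*

THEOREM **3.2.** *Suppose that the hypotheses on $f$, $c$ and $w^*$ in Theorem 3.1 hold, together with Assumptions 1.2 and 1.3. Algorithm 2.1, with restarts and the estimators of Appendix A, finds a stochastic $\epsilon$-KKT point using*

$$\tilde{\mathcal O}(A_k(\delta)\epsilon^{-3}),\qquad\tilde{\mathcal O}(A_k(\delta)\epsilon^{-3}),\qquad\tilde{\mathcal O}(A_k(\delta)\epsilon^{-5})$$

*evaluations of $\nabla F$, $\nabla C$ and $C$, respectively. Without Assumption 1.3, the same holds with each bound multiplied by $\epsilon^{-1}$.*

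*Proof.* Run the algorithm with $\epsilon/2$ in place of $\epsilon$. Let $T=\Theta(A_k(\delta)\eta^{-2})$ be at least twice the bound in Lemma 3.2. Abort a run before any step that would take its work above $T$. Put $p_0=\epsilon^2/(2(1+G^2+M))$ and make up to $J=\lceil\log_2(2/p_0)\rceil$ independent runs. Output the first point returned, or $x_0$ if there is none.

Apply Lemma A.1 to the three sample maps. We can choose $\alpha=\Theta(\eta)$ for the two gradients and $\alpha=\Theta(\eta^2)$ for the constraint values so that errors of $36\alpha$ imply (2.2). With $S=\mathcal O(\log(1/\epsilon))$ copies, the probability that any estimate is inaccurate is at most $3J(T+1)2^{-S}\le p_0/2$.

By Markov's inequality, a run aborts with all its estimates accurate with probability at most $1/2$. So the output is an $\epsilon/2$-KKT point with probability at least $1-p_0$. On the remaining event take $\lambda=0$. The two expectations in Definition 1.1 are then at most $\epsilon/2+p_0M\le\epsilon$ and $\epsilon^2/4+p_0G^2\le\epsilon^2$.

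A run takes at most $T$ steps, whose squared lengths sum to at most $T\eta^2$. With epoch length $\tau=\lceil1/\eta\rceil$, each copy therefore uses at most

$$(T/\tau+1)\lceil\sigma^2/\alpha^2\rceil+2T+2\tau\bar L^2T\eta^2/\alpha^2=\mathcal O(A_k(\delta)\eta^{-1}\alpha^{-2})$$

evaluations per run. Without Assumption 1.3, take $\tau=1$, which costs $\mathcal O(T\alpha^{-2})$. Multiplying by $JS$ completes the proof. □

**Remark 3.1.** If $w^*$ is known, we start from it and Step (c) never occurs while the estimates are accurate. Both theorems then hold with $A_k$ replaced by $1$, for every $k$. Any larger lower bound is therefore a cost of adaptation.

## 4 Lower bounds

We start from an infeasible base problem in which different penalties have their near-stationary points in different places. At one of these places we add a small slope, which leads along a hidden direction to the feasible set. Hiding a direction at random and masking a slope by Bernoulli noise are devices we take from [1]. The main task is to leave no infeasible stationary point anywhere, including saddle points.

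Let $0<\delta\le1/400$ and $\ell\in[\delta,1]$. Call $P$ *admissible* if $P(c)=\sum_{i=1}^mp_i(c_i)$, where each $p_i$ is convex and $3$-Lipschitz, $p_i(0)=0$ and $p_i(s)\ge|s|$. Every $\lambda\in\partial P(c)$ then satisfies $|\lambda_i|\le3$, and $\lambda_i\operatorname{sign}(c_i)\ge1$ when $c_i\ne0$.

A *base family* consists of the following data.

- Functions $f_0(y,z)\in\mathbb R$ and $b(y,z)\in[1,3]^m$ on $\mathbb R^m\times\mathbb R^m$ that satisfy Assumption 1.1 from the origin, with constants $\mathcal O(m)$.
- Admissible penalties $P_1,\dots,P_K$ and points $z_1,\dots,z_K$ at mutual distance at least $200\ell$, such that

$$\operatorname{dist}\big(0,\partial(f_0+P_j\circ b)(y,z)\big)\ge2\delta\qquad\text{whenever }\|z-z_j\|>48\ell.\tag{4.1}$$

Fix a smooth nonincreasing $\theta$ with $\theta=1$ on $(-\infty,1]$, $\theta=0$ on $[2,\infty)$ and $|\theta'|\le2$. Fix a smooth $\kappa:\mathbb R\to[-1,1]$ with bounded derivatives, $0\le\kappa'\le1$, and $\kappa(s)=s$ on $[-1/2,1/2]$. Define $\psi$ by

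$$\psi(0)=0,\qquad\psi'(s)=\big(1-\theta(1+s/\ell)\big)\,\theta(s-1).$$

Then $0\le\psi\le3$, $\psi=0$ on $(-\infty,0]$, $\psi'=1$ on $[\ell,2]$, and $|\psi''|=\mathcal O(1/\ell)$.

The variables are $x=(y,z,v,t)\in\mathbb R^{3m}\times\mathbb R^D$, and $x_0=0$. For an index $j$ and a unit vector $u\in\mathbb R^D$, let

$$q=\sqrt{\ell^2+\|t\|^2},\qquad s=u^\top t-\frac q2,\qquad\varphi_j(x)=-24\delta\ell\;\theta\Big(\frac{\|z-z_j\|}{48\ell}\Big)\,\kappa\Big(\frac{u^\top t}{8\ell}\Big),$$

and define

$$\begin{aligned}f(x)&=f_0(y,z)+\sum_{i=1}^m\sqrt{1+v_i^2}+2\delta q-6\delta\psi(s)+12m\,\theta(s)+\varphi_j(x),\\ c_i(x)&=\theta(s)\,b_i(y,z)+(1-\theta(s))\tanh v_i.\end{aligned}\tag{4.2}$$

LEMMA **4.1.** *Problem (4.2) satisfies Assumption 1.1 with constants $\mathcal O(m)$, independent of $\delta$, $\ell$ and $D$. It is feasible, LICQ holds at every feasible point, and $P_j$ is $\delta$-exact.*

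*Proof.* We have $\|\nabla q\|\le1$ and $\|\nabla^2q\|\le1/q$. The term $\varphi_j$ satisfies

$$\|\nabla_z\varphi_j\|\le\delta,\qquad\nabla_t\varphi_j=-\gamma u\ \text{ with }0\le\gamma\le3\delta,\qquad\|\nabla^2\varphi_j\|=\mathcal O(\delta/\ell).\tag{4.3}$$

The terms $\delta q$ and $\delta\psi(s)$ also have Hessians of order $\delta/\ell\le1$. The derivatives of $\theta(s)$ vanish unless $s\ge1$, and then $q\ge1$. These bounds give Assumption 1.1.

Points with $s\ge2$ and $v=0$ are feasible. At any feasible point $\theta(s)<1$, so $\nabla_vc$ is diagonal and nonsingular.

To prove exactness, let $x$ be infeasible and let $g=\nabla f(x)+\nabla c(x)\lambda$ with $\lambda\in\partial P_j(c(x))$. Since $|\lambda_i(b_i-\tanh v_i)|\le12$,

$$\mu:=-\theta'(s)\Big(12m+\sum_i\lambda_i(b_i-\tanh v_i)\Big)\ge0.$$

Using $\nabla_ts=u-t/(2q)$, the $t$-component of $g$ is

$$g_t=\big(2\delta+3\delta\psi'(s)+\mu/2\big)\frac tq-\big(6\delta\psi'(s)+\mu+\gamma\big)u.\tag{4.4}$$

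In particular,

$$-u^\top g_t\ge3\delta\psi'(s)+\gamma-2\delta.\tag{4.5}$$

The following cases cover all infeasible $x$.

1. *$s\ge2$.* Here $c_i=\tanh v_i$, so some $v_i\ne0$. The corresponding component of $g$ has magnitude at least $|v_i|/\sqrt{1+v_i^2}+\operatorname{sech}^2v_i\ge1/4$.

2. *$\ell\le s<2$.* Here $\psi'(s)=1$, and (4.5) gives $\|g\|\ge\delta$.

3. *$s<\ell$ and $q\ge4\ell$.* Here $\|t/q\|^2\ge15/16$ and $u^\top t/q<3/4$. So $t/q$ is at squared distance at least $3/8$ from the ray spanned by $u$. By (4.4), $\|g_t\|\ge2\delta\sqrt{3/8}\ge\delta$.

4. *$s<\ell$, $q<4\ell$ and $\|z-z_j\|\le48\ell$.* Here $\gamma=3\delta$, and (4.5) gives $\|g\|\ge\delta$.

5. *$s<\ell$ and $\|z-z_j\|>48\ell$.* Here $c=b$ near $x$. By (4.1) and (4.3), the $(y,z)$-component of $g$ has norm at least $2\delta-\delta$. □

The constraints are evaluated exactly. For $p\in(0,1]$, the sample objective is

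$$F(x;\xi)=f(x)+(\xi/p-1)\varphi_j(x),\qquad\xi\sim\mathrm{Bernoulli}(p).\tag{4.6}$$

By (4.3), Assumption 1.2 holds with $\sigma=4$ if $p\ge\delta^2$. Assumption 1.3 holds with $\bar L=\mathcal O(m)$ if $p\ge\delta^2/\ell^2$.

The *null problem* is obtained from (4.2) by replacing $\theta(s)$ with $1$, and $\psi$ and $\varphi_j$ with $0$. It depends on neither $j$ nor $u$.

LEMMA **4.2.** *Suppose that a randomized algorithm makes at most $\bar Q$ oracle calls, of which at most $K/(4p)$ are to the objective. Let $D\ge8\log(4\bar Q+4)$. Then for some $j$ and $u$, its output satisfies $\|c(x)\|\ge1$ with probability at least $1/2$.*

*Proof.* Draw $j$ and $u$ uniformly and independently. Run the algorithm on the null problem with the same budgets. Its queries, its choices of sample labels and its output are independent of $j$, $u$ and all values of $\xi$.

The cap $\{u:u^\top t>\|t\|/2\}$ has probability at most $e^{-D/8}$ for each $t$ [2]. So the event that some query or the output has $u^\top t>\|t\|/2$ has probability at most $1/4$.

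The balls $\|z-z_j\|\le96\ell$ are disjoint. Hence a given objective call lies in the $j$th ball and uses a sample with $\xi=1$ with probability at most $p/K$. This happens for some call with probability at most $1/4$.

Outside these two events, $s<0$ at every query, and the queried function agrees with its null version near the query. By induction, the run on (4.2) and (4.6) coincides with the null run. Its output has $c=b\in[1,3]^m$. Averaging over $j$ and $u$ proves the claim. □

THEOREM **4.1.** *Let $k\ge1$ and $0<\delta\le1/400$. Consider a randomized algorithm that makes at most $\bar Q$ oracle calls, of which at most $Q$ are to the objective. In each case below, there is a problem on which its output has $\|c(x)\|\ge1$ with probability at least $1/2$.*

*(a) The information is exact, and $Q\le\frac14(800\delta)^{-k}$.*

*(b) Assumptions 1.2 and 1.3 hold, and $Q\le\frac14\,800^{-k}\delta^{-2-k/2}$.*

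*(c) Assumption 1.2 holds, and $Q\le\frac14\,800^{-k}\delta^{-k-2}$.*

*The problem has $\mathcal O(k+\log\bar Q)$ variables and $k$ deterministic scalar constraints, which satisfy LICQ at every feasible point. It satisfies Assumption 1.1, all its constants are $\mathcal O(k)$, and some $w^*\in[1,2]^k$ is $\delta$-exact.*

*Proof.* Let $m=k$, $a=\sqrt{\delta/\ell}\le1$ and $r=\delta/a=\sqrt{\delta\ell}\le1/20$. Let $H$ be the Huber function on $\mathbb R^k$ with $H(0)=0$, whose gradient is the projection $\Pi$ onto the unit ball. Define

$$f_0(y,z)=\frac32\sum_i\kappa(y_i)+H(y)+H(az-y),\qquad b_i(y,z)=2-\kappa(y_i).$$

Choose a maximal $200r$-separated set $\omega^1,\dots,\omega^K$ in the ball of radius $1/4$ about the origin. Comparing volumes gives $K\ge(800r)^{-k}$. Put

$$w^j=\tfrac32(1,\dots,1)+\omega^j,\qquad P_j=P_{w^j},\qquad z_j=\omega^j/a.$$

The points $z_j$ are $200\ell$-separated. Up to an additive constant,

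$$f_0+P_j\circ b=H(y)-\sum_i\omega^j_i\,\kappa(y_i)+H(az-y).\tag{4.7}$$

Suppose that the gradient of (4.7) has norm less than $2\delta$. Its $z$-component gives $\|\Pi(az-y)\|<2r$, so $\|az-y\|<2r$. Its $y$-component then gives

$$\|\Pi(y)-\operatorname{diag}(\kappa'(y_i))\,\omega^j\|<2\delta+2r\le4r.$$

Thus $\|y\|<1/2$, so $\kappa'(y_i)=1$ for all $i$ and $\|y-\omega^j\|<4r$. It follows that $\|z-z_j\|<6r/a=6\ell$, which proves (4.1).

Apply Lemmas 4.1 and 4.2 with $(\ell,p)=(\delta,1)$ for (a), $(1,\delta^2)$ for (b), and $(\delta,\delta^2)$ for (c). □

Taking $\delta=\epsilon$ gives the lower bounds in Table 1, since exact information is a special case of Assumptions 1.2 and 1.3. Taking $\delta=1/1600$ gives a lower bound of $2^{k-2}$ evaluations. The cost is thus exponential in the number of weights even for a constant margin.

The same examples show why Step (c) must be able to lower a weight. An *update rule* chooses a sequence of nonnegative weight vectors. After each choice $w$, a solver hands it a local minimizer of $\Phi_w$, with the values and derivatives of $f$ and $c$ there. The rule *succeeds* if it ever receives a feasible point.

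**Corollary 4.2.** *Let $0<\delta\le1/400$. For every randomized update rule, there are a problem as in Theorem 4.1(a) and a solver for which the following hold.*

*(a) If the rule never decreases a weight, its success probability is at most $(1+k/(8\delta))(800\delta)^k=\mathcal O(\delta^{k-1})$.*

*(b) If $k=1$ and the rule always multiplies the weight by at least $\beta>1$, as in [5], its success probability is at most $800\delta(1+\log_\beta2)$.*

*Proof.* Take $\ell=\delta$ and draw $j$ uniformly. For each $w$, the null penalty function is coercive. Fix a minimizer $x(w)$; it has $z=y$ and $t=0$. If $\|z-z_j\|>96\delta$, the true and null problems agree near $x(w)$. The solver may then return this infeasible point.

If instead $\|z-z_j\|\le96\delta$, then $\|y\|<1/2$, and stationarity gives $y=w-\frac32(1,\dots,1)$. So the rule can succeed only if its run on the null problem enters the ball $\|w-w^j\|\le96\delta$.

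These balls lie in $[1,2]^k$ and are at least $8\delta$ apart. A nondecreasing sequence travels a distance of at most $k$ inside that box, so it enters at most $1+k/(8\delta)$ of them. A sequence as in (b) has at most $1+\log_\beta2$ terms in $[1,2]$. Divide these counts by $K$. □

## 5 Extension to penalties of unknown shape

We now suppose that a Lipschitz bound is all that is known about the exact penalty. For one constraint, its slope can be learned from below. For several constraints we use an acceptance test in the spirit of filter methods [10]. In this section we count only oracle calls.

THEOREM **5.1.** *Let $0<\epsilon\le1/400$. Suppose that Assumption 1.1 holds and that values and gradients of $f$ and $c$ are exact. Suppose that some unknown convex $\Lambda$-Lipschitz penalty $P^*\ge0$ with $P^*(0)=0$ is $\epsilon$-exact, where $\Lambda\ge1$ is known.*

*(a) If $m=1$, then $\mathcal O(\epsilon^{-2})$ evaluations suffice to find an $\epsilon$-KKT point.*

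*(b) For every $m$, $\mathcal O(\epsilon^{-2m-2})$ evaluations suffice.*

*(c) For $\Lambda=3\sqrt m$ and constants $\mathcal O(m)$ in Assumption 1.1, every randomized algorithm that succeeds with probability greater than $1/2$ needs more than $\frac14(40\epsilon)^{-2m}$ evaluations.*

*Proof.* We use $L$ and $\eta$ from (2.1).

(a) Starting from $P=0$, we maintain a convex $P$ with $P(0)=0$. Its one-sided slopes lie between $0$ and those of $P^*$ on each half-axis. Take the step (2.3) whenever $\pi\ge3L\eta^2$. Otherwise stop if $|c(x)|\le\epsilon$; by Lemma 2.1(b), $x$ is then an $\epsilon$-KKT point.

In the remaining case we raise $P$. By symmetry, assume $c(x)>\epsilon$. Put $a=\|\nabla c(x)\|$ and $\bar y=c(x)+\nabla c(x)^\top d>0$. Let $\lambda\in\partial P(\bar y)\subset[0,\Lambda]$ be given by Lemma 2.1(b). Exactness at $x$ gives $\epsilon\le5L\eta+\Lambda a$, so

$$a\ge\epsilon/(2\Lambda)\ge8L_J\eta,\qquad\eta/a\le\Lambda.$$

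Consider the points $x'=x+s\nabla c(x)/a$ with $|s|\le4\eta$. They satisfy $c(x')>0$ and $|c(x')-c(x)-sa|\le8L_J\eta^2\le a\eta$. Since $|\bar y-c(x)|\le2a\eta$, their constraint values cover $I=[\bar y-a\eta,\bar y]$. For each $\lambda'\in[\lambda,\lambda+\eta/a]$,

$$\|\nabla f(x')+\lambda'\nabla c(x')\|\le5L\eta+\eta+4\eta(L_f+2\Lambda L_J)<\epsilon.$$

By exactness, the interval $\bigcup_{y\in I}\partial P^*(y)$ does not meet $[\lambda,\lambda+\eta/a]$. It contains the right derivative of $P^*$ at $\bar y$, which is at least $\lambda$. Hence it lies above $\lambda+\eta/a$.

We may therefore replace $P'$ by $\max\{P',\lambda+\eta/a\}$ on $[\bar y-a\eta,\infty)$ and keep the invariant. Since $P'\le\lambda$ almost everywhere on $I\subset(0,M]$, this raises $P(M)$ by at least $\eta^2$. It raises $\Phi_P(x)$ by no more than it raises $P(M)$.

As $P(M)+P(-M)\le2\Lambda M$, there are at most $2\Lambda M/\eta^2$ updates, and together they raise $\Phi_P$ by at most $2\Lambda M$. By Lemma 2.1(a), there are at most $4(\Delta+2\Lambda M)/(L\eta^2)$ descent steps.

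(b) Keep all evaluated points, and stop when one of them is an $\epsilon$-KKT point. Otherwise choose an evaluated point $x$ and a vector $d$ such that, for every evaluated point $\tilde x$,

$$f(x)+\nabla f(x)^\top d+L\|d\|^2+3L\eta^2\le f(\tilde x)+\Lambda\|c(x)+\nabla c(x)^\top d-c(\tilde x)\|.\tag{5.1}$$

Then evaluate $x^+=x+d$. This test does not involve $P^*$.

Such a pair exists. Let $x$ minimize $\Phi_{P^*}$ among the evaluated points, and take $d$ from (2.3) with $P=P^*$. If $\pi<3L\eta^2$, then Lemma 2.1(b) and exactness would make $x$ an $\epsilon$-KKT point. So $\pi\ge3L\eta^2$. The choice of $x$ and the Lipschitz bound on $P^*$ now give (5.1).

By smoothness, any pair satisfying (5.1) also satisfies

$$f(x^+)+3L\eta^2\le f(\tilde x)+\Lambda\|c(x^+)-c(\tilde x)\|.$$

Taking $\tilde x=x_0$ shows that all objective values lie in an interval of length $\Delta+2\Lambda M$. Partition the ball of radius $M$ in $\mathbb R^m$ into $\mathcal O(\eta^{-2m})$ cells of diameter at most $L\eta^2/\Lambda$. Among points whose constraint values lie in one cell, $f$ decreases by at least $2L\eta^2$ from each to the next. Each cell thus receives $\mathcal O(\eta^{-2})$ points.

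(c) Let $\ell=\delta=\epsilon$ and $a=2\delta$. Fix a smooth convex $\zeta\ge0$ that vanishes on $[-1/4,1/4]$ and has $|\zeta'|=1$ outside $[-1/2,1/2]$. Choose a maximal $400\delta^2$-separated set $\omega^1,\dots,\omega^K$ in the ball of radius $1/4$ in $\mathbb R^m$, so that $K\ge(1600\delta^2)^{-m}$. Put $z_j=\omega^j/a$ and

$$f_0=\sum_i\big(\zeta(az_i)-2\kappa(az_i)\big),\qquad b_i=2+\kappa(az_i),$$

$$P_j(c)=\sum_i\big(2|c_i|+|c_i-2-\omega^j_i|-2-\omega^j_i\big),$$

where $z_i$ denotes the $i$th coordinate of the variable $z$. Each $P_j$ is admissible. Up to an additive constant,

$$f_0+P_j\circ b=\sum_i\big(\zeta(az_i)+|\kappa(az_i)-\omega^j_i|\big).$$

If $az_i\ne\omega^j_i$, the $i$th partial derivative has magnitude $a(|\zeta'(az_i)|+\kappa'(az_i))\ge2\delta$. So (4.1) holds, and Lemmas 4.1 and 4.2 apply with $p=1$. □

## 6 Conclusion

Under the stated boundedness, smoothness and noise assumptions, an $\epsilon$-exact weight vector in a known box is enough to retain the complexity exponents of [5] for one or two weights. From three weights on, no algorithm retains them. In that range the random-walk method is optimal with exact information. Under bounded variance alone, its objective gradient complexity is optimal up to logarithms.

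Three gaps remain:

- We do not know whether the logarithm for $k=2$ is necessary.
- For $k\ge3$ under mean-square smoothness, we only place the gradient exponent between $\max\{2+k/2,k\}$ and $k+1$.
- For penalties of unknown shape and $m\ge2$, we only place the exponent between $2m$ and $2m+2$.

We make no optimality claim for the number of stochastic constraint values.

## Appendix

### A High-probability estimators

We combine the recursive estimator of [8], which is also used in [5], with the median selection rule of [14]. The copies of the estimator follow a common adaptive path, so they are not independent and the usual proof of that rule needs a modification.

Let $Y\in\{\nabla F,\nabla C,C\}$ have mean $\bar Y$. Let $x^0,x^1,\dots$ be chosen adaptively, each point before its samples are drawn. Fix $\alpha>0$ and positive integers $\tau$ and $S$. We keep $S$ copies, each with its own fresh samples.

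- If $\tau$ divides $i$, each copy is reset to an average of $\lceil\sigma^2/\alpha^2\rceil$ samples of $Y(x^i;\xi)$.
- Otherwise, each copy is incremented by an average of $\lceil\tau\bar L^2\|x^i-x^{i-1}\|^2/\alpha^2\rceil$ samples of $Y(x^i;\xi)-Y(x^{i-1};\xi)$.

The estimate is any copy within distance $24\alpha$ of more than half of the copies. If there is none, we take the first copy.

LEMMA **A.1.** *Suppose that Assumption 1.2 holds, and that Assumption 1.3 holds if $\tau>1$. For each $i$, the estimate is within $36\alpha$ of $\bar Y(x^i)$ with probability at least $1-2^{-S}$.*

*Proof.* Let $E^i_1,\dots,E^i_S$ be the errors of the copies, and put

$$Z^i=\prod_{b=1}^S\big(1+\|E^i_b\|^2/\alpha^2\big).$$

At a reset, conditional independence gives $\mathbb EZ^i\le2^S$. At any other step, conditionally on the past, the error increments are independent and centered, with second moments at most $\alpha^2/\tau$. The conditional mean of each factor is therefore at most $1+1/\tau$ times its previous value. Hence

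$$\mathbb EZ^i\le2^S(1+1/\tau)^{\tau S}\le6^S.$$

If at least half of the errors exceed $12\alpha$, then $Z^i\ge12^S$, which has probability at most $2^{-S}$. Otherwise, every copy with error at most $12\alpha$ qualifies for selection, and every qualifying copy is within $24\alpha$ of such a copy. □
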